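# A Short Proof of the Packing-Entropy Bounds for Lossy Coding with Finite-Dimensional Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit the optimal expected length of a prefix-free code that describes one random variable to within expected distance $D$. For bounded pseudo-metrics of finite doubling dimension $d$, Yang, Hanneke, and Carbonell bounded this rate on both sides by entropies of Voronoi partitions of maximal packings. We give a short proof of their theorem by sorting the packing according to distance from the decoder's output. Assuming only $d<\infty$, the proof shows that the partition from any maximal $D$-packing has entropy within $7.17d+1$ bits of the optimal rate. This removes a logarithmic factor from their lower bound, answering one of their questions.

**Index Terms**—Lossy Coding, Quantization, Doubling Dimension, Universal Codes, Active Learning

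## I. Introduction

This note concerns the number of bits needed, on average, to describe a single random variable approximately. For exact description, the answer is the entropy, up to one bit [1]. For description with expected error at most $D$, a natural method is to round the variable to the nearest point of a maximal $D$-packing and encode that point exactly. The question is how much better any other method can do.

Yang, Hanneke, and Carbonell [2] (see also [3]) studied this question in spaces of finite diameter $\bar\rho$ and finite doubling dimension $d$. They showed that the rate of every prefix-free code with distortion at most $D$ is at least the entropy of the rounded variable minus $O(d)$, provided the rounding is done at the coarser scale $D\log_2(\bar\rho/D)$. Their proof colors the Voronoi cells so that cells of one color are well separated, applies Fano's inequality given the color, and then accounts for the entropy of the color. Fano's inequality brings in the size of the entire packing, which accounts for both the logarithmic factor and the need for a finite diameter.

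Other converse techniques are available. In Euclidean space, Kawabata and Dembo [4] related the rate-distortion function to the entropy of grid partitions. Riegler, Koliander, and Bölcskei [5] give Shannon-type lower bounds in general spaces carrying a suitably regular reference measure. To use the Shannon lower bound here, one would bound a sum of exponential weights over the packing, uniformly in the center, and tune the exponent to $d$.

The proof below needs no coloring, Fano inequality, or sum over scales, and it has no parameter to tune. Given any code, we sort the packing by distance from the decoder's output, and append to the codeword the position of the rounded variable in that list. The longer word determines the rounded variable exactly, so its expected length is at least that variable's entropy. The position costs $O(d)$ bits on average, because all earlier entries lie in a ball whose expected radius is at most three times the packing scale.

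The ingredients are classical. Ziv [6] compared a simple quantizer with an optimal one by bounding its entropy given the optimal one's output, in the setting of dithered quantization and squared error. Bounding entropy by the expected logarithm of a rank goes back to Wyner [7], and the integer code we use is due to Elias [8]. Similar bounds on a list index, combined with Jensen's inequality, appear in random-coding achievability proofs [9], [10]. Our upper bound is the standard argument, as in [2]. The contribution of this note is the proof of the lower bound by ranking, and the sharper statement it yields.

## II. Definitions

We adopt the setting of [2]. Let $(\mathcal X^*,\rho)$ be a separable pseudo-metric space with its Borel $\sigma$-algebra. Let $\mathcal X\subseteq\mathcal X^*$ be nonempty and measurable, with diameter $\bar\rho\in[0,\infty]$, and let $X$ be an $\mathcal X$-valued random variable with an arbitrary distribution $\pi$. For $x\in\mathcal X$, write $B(x,r)=\{x'\in\mathcal X:\rho(x,x')\le r\}$. Logarithms and entropies are in base 2.

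A *code* consists of a measurable encoder $\phi$, from $\mathcal X$ to finite binary strings, and a decoder $\psi$, from strings to $\mathcal X^*$. The empty string is allowed, and the decoder's output may lie outside $\mathcal X$. A set of strings is *prefix-free* if none of its members is a proper prefix of another. A code is prefix-free if the range of $\phi$ is.

**Definition 1.** For $D>0$, the *optimal rate* $R(D)$ is the infimum of the expected length $\mathbb E|\phi(X)|$ over prefix-free codes with $\mathbb E\,\rho(X,\psi(\phi(X)))\le D$.

**Definition 2.** The *doubling dimension* is the least $d$ such that every ball $B(x,r)$, with $x\in\mathcal X$ and $r>0$, is covered by at most $2^d$ balls of radius $r/2$ centered in $\mathcal X$.

We assume $d<\infty$. If $\bar\rho>0$, then $d\ge1$: otherwise each ball would lie in a single ball of half its radius, and by iteration would have diameter zero.

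### A. Definition of Packing Entropy

**Definition 3.** For $\alpha>0$, let $\mathcal Y(\alpha)$ be any *maximal $\alpha$-packing*: a subset of $\mathcal X$ whose distinct points are at distance at least $\alpha$, and which is maximal under inclusion.

**Definition 4.** For $x\in\mathcal X$, let $Y_\alpha(x)$ be the point of $\mathcal Y(\alpha)$ nearest to $x$, with ties resolved by any fixed ordering. The level sets of $Y_\alpha$ form the *Voronoi partition* $\mathcal Q(\alpha)$, whose entropy is
$$H(\mathcal Q(\alpha))=-\sum_{Q\in\mathcal Q(\alpha)}\pi(Q)\log\pi(Q)=H(Y_\alpha(X)).$$

We check after Lemma 1 that this is well defined. Maximality of the packing gives
$$\rho(x,Y_\alpha(x))<\alpha\qquad\text{for all }x\in\mathcal X. \tag{1}$$

## III. Main Result

The following holds for every distribution $\pi$ and every choice of maximal packings.

**Theorem 1.** *Suppose $d<\infty$, and let $c=1+2d\log 12$. Whenever $0<D\le\alpha<\infty$,*
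$$H(\mathcal Q(\alpha))-c\;\le\;R(D)\;\le\;H(\mathcal Q(D))+1 .$$

To recover the main theorem of [2], suppose $\bar\rho<\infty$ and $D\in(0,\bar\rho/2)$. Then $\alpha=D\log(\bar\rho/D)$ exceeds $D$, and $c\le 9d$ because $d\ge1$. Hence
$$H\big(\mathcal Q(D\log(\bar\rho/D))\big)-O(d)\;\le\;R(D)\;\le\;H(\mathcal Q(D))+1 .$$
The constant satisfies $c\le7.17d+1$, compared with $10d+1$ from the proof in [2].

Theorem 1 also allows $\alpha=D$, which puts the same entropy on both sides. It allows $\bar\rho=\infty$ as well, in which case the rate and the entropies may be infinite.

The linear dependence on $d$ is necessary. For $2^k$ equally likely points at mutual distance 1, we have $d=k$ and $H(\mathcal Q(1))=k$, while $R(1)=0$.

## IV. Proof of Theorem 1

Apart from Jensen's inequality, we quote only Shannon's lossless coding theorem for countable alphabets [1], [11, Ch. 5], in the following form.

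* **(S1)** If $V$ is discrete and $H(V)<\infty$, its values of positive probability can be assigned distinct strings from a prefix-free set, with expected length at most $H(V)+1$.
* **(S2)** If $W$ takes values in a prefix-free set of strings and $V$ is a function of $W$, then $H(V)\le H(W)\le\mathbb E|W|$.

We also need the usual count of packing points in a ball [12], which we prove from the definition.

**Lemma 1.** *For $x\in\mathcal X$ and $r\ge\alpha>0$, the ball $B(x,r)$ contains at most $(4r/\alpha)^d$ points of $\mathcal Y(\alpha)$.*

*Proof.* Let $m=\lfloor\log(4r/\alpha)\rfloor$. Applying Definition 2 $m$ times covers the ball by at most $2^{md}\le(4r/\alpha)^d$ balls of radius $2^{-m}r<\alpha/2$. Each of these contains at most one packing point. ∎

Thus every bounded subset of $\mathcal Y(\alpha)$ is finite. For each $z\in\mathcal X^*$, we can therefore arrange $\mathcal Y(\alpha)$ in a finite or infinite sequence by nondecreasing distance from $z$, resolving ties by the fixed ordering. Call this sequence the *list of $z$*. The first entry in the list of $x\in\mathcal X$ is $Y_\alpha(x)$. The cells of $\mathcal Q(\alpha)$ are measurable, since each is defined by countably many comparisons of continuous functions.

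*Proof of Theorem 1.* For the upper bound, we may assume $H(\mathcal Q(D))<\infty$. Encode $Y_D(X)$ by (S1), reusing any one codeword on the cells of probability zero. The decoder recovers $Y_D(X)$ almost surely, so the distortion is at most $D$ by (1).

For the lower bound, take any prefix-free code $(\phi,\psi)$ with distortion at most $D$, and put
$$\hat X=\psi(\phi(X)),\qquad \Delta=\rho(X,\hat X),\qquad Y=Y_\alpha(X).$$
Let $N\ge1$ be the position of $Y$ in the list of $\hat X$. By (1), each of the first $N$ entries $y$ satisfies
$$\rho(y,\hat X)\le\rho(Y,\hat X)\le\alpha+\Delta,$$
and so lies in $B(X,\alpha+2\Delta)$. Lemma 1 gives $N\le(4+8\Delta/\alpha)^d$. Since $\mathbb E\Delta\le D\le\alpha$, Jensen's inequality yields
$$\mathbb E\log N\;\le\; d\log\big(4+8\,\mathbb E\Delta/\alpha\big)\;\le\; d\log12. \tag{2}$$

Now let $W$ be the string consisting of $\phi(X)$, then $\lfloor\log N\rfloor$ zeros, then the $\lfloor\log N\rfloor+1$ binary digits of $N$, the first of which is a one. Reading $W$ from the left, we can tell where $\phi(X)$ ends, and the zeros that follow tell us how many digits remain. So the possible values of $W$ form a prefix-free set. Moreover, $W$ determines $\hat X$ and $N$, and hence $Y$. By (S2) and (2),
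$$H(\mathcal Q(\alpha))=H(Y)\;\le\;\mathbb E|W|\;\le\;\mathbb E|\phi(X)|+1+2\,\mathbb E\log N\;\le\;\mathbb E|\phi(X)|+c .$$
Taking the infimum over codes completes the proof. ∎

## V. Application to Bayesian Active Learning

The sharper bound carries over to the learning problem considered in [2], [3], a Bayesian version of the model of Kulkarni, Mitter, and Tsitsiklis [13]. Here $\mathcal X^*$ consists of binary classifiers, $\mathcal X$ is a concept class, $\pi$ is a prior, and $\rho(g,h)$ is the probability that $g$ and $h$ disagree on a random example. A deterministic learner adaptively asks finitely many yes/no questions about the target $X$, then outputs a classifier.

As observed in [2], the learner's answer sequences form a prefix-free code, and any prefix-free code can be queried one bit at a time. The optimal expected number of questions for expected error at most $\epsilon$ is therefore $R(\epsilon)$. When the class has doubling dimension $d<\infty$, Theorem 1 places this number between
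$$H(\mathcal Q(\epsilon))-7.17d-1\qquad\text{and}\qquad H(\mathcal Q(\epsilon))+1 .$$
The lower bound applies in particular to such learners that only request labels.

## VI. Open Problems

Three questions are raised in [2]. Theorem 1 answers the first, on removing the logarithmic factor. The second concerns the additive constant. The best coefficient of $d$ in Theorem 1 lies between $1$ and $2\log12$, and we have not determined it.

The third asks for a similar result without finite doubling dimension, for instance for VC classes. If the maximal packing may be arbitrary, no constant depending only on the VC dimension will do. Take the uniform distribution on $2n$ examples $u_1,v_1,\dots,u_n,v_n$, where $n\ge2$, and identify classifiers with subsets. The class of all sets $\{u_i\}$ and $\{u_i,v_i\}$ has VC dimension 1 and diameter $2/n$. Let $\pi$ be uniform on the sets $\{u_i\}$, and let $D=1/(2n)$, so that $\alpha=D\log(\bar\rho/D)=1/n$. The sets $\{u_i,v_i\}$ form a maximal $\alpha$-packing with $H(\mathcal Q(\alpha))=\log n$. Yet $R(D)=0$, since the decoder can always output the empty set. We leave open what can be proved for VC classes when the packing is chosen with care.
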